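# On the equivalence of random and fixed designs for the in-sample risk of ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the mean square error of the ridge estimate of the mean vector under a random design is asymptotically the one computed from a nonrandom Gram matrix. The rows of the design are i.i.d., the coefficients are random and isotropic, the effective dimension diverges, and the penalty is of the order of the optimal one. For rows with finite second moments and an arbitrary spectrum, we give a necessary and sufficient condition for the population Gram matrix to give the correct risk at all proportional sample sizes: truncating the residuals must not change the value of a penalized principal component problem. Under algebraic eigenvalue decay one sample size is enough, and the criterion becomes a Lindeberg condition on the leverage of a row. Without any moments, the truncation condition remains sufficient for a general target matrix, and it remains necessary for a class of targets that includes algebraic decay. This identifies the designs to which a theorem of Balasubramanian, Burman and Paul for Gaussian rows extends. It also gives exact constants for some designs with infinite variance.

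**Keywords** Effective dimension · Eigenvalue decay · Heavy tails · Lindeberg condition · Random design · Ridge regression

## 1 Introduction

Consider the model $Y=X\beta+\varepsilon$ with an $n\times p$ design matrix $X$, and let $D=n^{-1}X^TX$. The ridge estimate [9] with penalty $\tau>0$ is $\hat\beta(\tau)=(D+\tau I)^{-1}n^{-1}X^TY$. When the aim is to recover the mean vector $X\beta$, its accuracy is measured by

$$L(\tau)=E\big[\|X\hat\beta(\tau)-X\beta\|^2\mid X\big].$$

Balasubramanian, Burman and Paul [1] studied this risk for i.i.d. coefficients and $p$ proportional to $n$. If the eigenvalues of $D$ add up to $p$ and decay like $j^{-\alpha}$, the smallest risk has order $p^{1/\alpha}$, $(p/\log p)\log\log p$ or $p$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Exponential decay gives the order $\log p$. Their Theorem 5 carries the calculation over to Gaussian rows: if $D_0=E[D]$ has algebraic decay with $\alpha\ge1$ or exponential decay, then replacing $D$ by $D_0$ changes $L(\tau)$ by a factor $1+o_P(1)$.

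How far normality can be weakened is left open in [1]. Some restriction is needed. Multiply each Gaussian row by an independent scalar that equals $n$ with probability $n^{-2}$ and $0$ otherwise. Then $D_0$ is unchanged, but $X=0$ with probability tending to one. This paper determines the exact restriction.

### 1.1 Related works

Exact approximations to the risk of ridge regression usually rest on independent coordinates or on concentration of quadratic forms. Dobriban and Wager [7] treat the proportional regime with a bounded population spectrum, and Stark and Dörnemann [15] obtain quantitative results in the proportional regime under four moments. Decaying spectra are covered by the dimension-free theories of Cheng and Montanari [5], Misiakiewicz and Saeed [12] and Cheng [4], which use inequalities of Hanson–Wright type. These works give sufficient conditions. They also treat out-of-sample risk and effective dimensions of order $n$, for which we give no formula.

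A second group of papers compares $D$ with $D_0$ under boundedness. Hsu, Kakade and Zhang [10] assume bounded leverage. Mücke [14] and Mourtada and Rosasco [13] assume bounded rows. For rows of norm at most $R$, the comparison in [13] loses a factor $1+R^2/(n\tau)$, which does not tend to one in the setting of [1]. Necessary and sufficient conditions are known for the Marčenko–Pastur law [16], but that law does not describe the $o(n)$ eigenvalues that govern the risk here.

Our criteria have classical ancestors. A sum of $n$ nonnegative i.i.d. variables $\xi_{ni}$ tends in probability to a finite constant $c$ if and only if $nE\min(b,\xi_{n1})\to c$ for every $b>0$; this is the degenerate convergence criterion of [8]. Small diagonal elements of the hat matrix are Huber's condition [11] for asymptotic normality of least squares. In the proofs we borrow the resolvent expansion of [1], the combination of exchangeability, the Sherman–Morrison formula and Jensen's inequality used in [13], and the variance bound for self-bounding functions [2].

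### 1.2 Our contributions

All results concern i.i.d. rows and isotropic random coefficients. The asymptotic ones require a diverging effective dimension.

Theorem 1 gives a condition under which the fixed design formula holds at all proportional sample sizes. It restricts neither the spectrum, nor $p/n$, nor the dependence among the predictors, and it needs no moments. When $D_0$ exists and is the target, the condition is also necessary.

Theorems 2 and 3 concern spectra, such as the algebraic ones, in which very large eigenvalues contribute little to the effective dimension. Theorem 2 proves necessity without moments and relates the condition to the hat matrix. Theorem 3 shows that, for the target $D_0$ and a single sample size, a Lindeberg condition is necessary and sufficient. It also characterizes the designs for which the order of the risk is preserved.

Section 3 specializes these results to the decay regimes of [1] and to multivariate $t$ designs with infinite variance.

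## 2 Main results

**Notation** We write $a_n\approx b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. A subscript $P$ means that the first relation holds in probability, or the second with probability tending to one. The symbol $\preceq$ denotes the semidefinite order, and functions act on symmetric matrices through their eigenvalues. For $S\succeq0$, the effective dimension is

$$N(S,\tau)=\operatorname{tr}[S(S+\tau I)^{-1}].$$

The dimension $p$, the law of the rows and all variances may depend on $n$.

### 2.1 Assumptions

- **Condition 1.** The rows $x_1,\dots,x_n$ of $X$ are independent copies of a random vector $x\in\mathbb R^p$. The quantities $X,\beta,\varepsilon$ are independent. The vectors $\beta$ and $\varepsilon$ have mean zero and covariance matrices $\sigma_\beta^2I$ and $\sigma^2I$, with $\sigma_\beta,\sigma>0$.

Let $G\succeq0$ be a nonrandom matrix, called the target, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put

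$$\tau_*=\sigma^2/(n\sigma_\beta^2),\qquad \kappa=N(G,\tau_*).$$

Whenever we write $G=D_0$, we assume that $E\|x\|^2<\infty$ and take $D_0=E[xx^T]$. Otherwise no moment of $x$ is assumed.

- **Condition 2.** $\kappa\to\infty$ as $n\to\infty$.
- **Condition 3.** $\lim_{K\to\infty}\limsup_n N(G,K\tau_*)/\kappa=0$.

Condition 3 is not used in Theorem 1. In the setting of [1], it holds for algebraic decay and fails for exponential decay.

### 2.2 Bias-variance decomposition

For a design with $m$ rows and normalized Gram matrix $S$, the risk is

$$L_m(S,\tau)=\sigma^2\operatorname{tr}[S^2(S+\tau I)^{-2}]+m\sigma_\beta^2\tau^2\operatorname{tr}[S(S+\tau I)^{-2}]=:\text{Variance}+\text{Bias}^2 .$$

In particular $L(\tau)=L_n(D,\tau)$. Let $\tau_m=n\tau_*/m$. An eigenvalue $t$ of $S$ contributes to $L_m/\sigma^2$ the amount

$$\frac{t^2+t\tau^2/\tau_m}{(t+\tau)^2}=\frac t{t+\tau_m}+\frac{t^2(\tau-\tau_m)^2}{\tau_m(t+\tau)^2(t+\tau_m)}.$$

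Hence

$$L_m^*(S):=\min_{\tau>0}L_m(S,\tau)=\sigma^2N(S,\tau_m).\tag{1}$$

We write $L^*=L_n^*(D)$. Its fixed design counterpart is $L_n^*(G)=\sigma^2\kappa$.

Let $D^{(m)}=m^{-1}\sum_{i\le m}x_ix_i^T$. For fixed $\eta\in(0,1]$ and $m=\lceil\eta n\rceil$, we say that **the first $m$ rows match $G$** if, for every $K>1$, the variance and squared bias in $L_m(D^{(m)},\tau)$ differ from those in $L_m(G,\tau)$ by $o_P(\sigma^2\kappa)$, uniformly in $\tau\in[\tau_*/K,K\tau_*]$. By (1), $L_m(G,\tau)\ge\eta\sigma^2\kappa$. Matching therefore implies

$$\sup_{\tau_*/K\le\tau\le K\tau_*}\left|\frac{L_m(D^{(m)},\tau)}{L_m(G,\tau)}-1\right|\xrightarrow{P}0,\qquad L_m^*(D^{(m)})\approx_PL_m^*(G).\tag{2}$$

### 2.3 Criteria for equivalence

Put $u=x/\sqrt{n\tau_*}$. For $b,y>0$, define

$$\Theta_b(y)=\inf_V\Big\{y\dim V+nE\min\big(b,\operatorname{dist}(u,V)^2\big)\Big\},\qquad \Theta_G(y)=\sum_j\min(y,\lambda_j/\tau_*),$$

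where $V$ ranges over the linear subspaces of $\mathbb R^p$. If $G=D_0$ and the truncation at $b$ is removed, the infimum is attained by a principal subspace and equals $\Theta_G(y)$. Our criterion is

$$\Theta_b(y)=\Theta_G(y)+o(\kappa)\quad\text{for all fixed }b,y>0.\tag{T}$$

It involves only the law of one row.

**Theorem 1 (Arbitrary spectrum)** *Assume Conditions 1 and 2.*

*(a) If (T) holds, then the first $\lceil\eta n\rceil$ rows match $G$ for every $\eta\in(0,1]$.*

*(b) Let $G=D_0$. If $L_m^*(D^{(m)})\approx_PL_m^*(D_0)$ with $m=\lceil\eta n\rceil$ for every $\eta\in(0,1]$, then (T) holds.*

For $G=D_0$, it follows that three statements are equivalent: (T), matching at all proportional sample sizes, and agreement of the optimal risks at those sizes. An example in Section 3 shows that $\eta=1$ alone is not enough in part (b).

For a general target we prove necessity only under Condition 3. Let

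$$h_i(\tau)=n^{-1}x_i^T(D+\tau I)^{-1}x_i,\qquad h_i=h_i(\tau_*).$$

These are the diagonal elements of the hat matrix, and $\sum_ih_i=N(D,\tau_*)$.

**Theorem 2 (No moments)** *Under Conditions 1–3, the following are equivalent.*

*(i) (T) holds.*

*(ii) Both the full sample and the first $\lceil n/2\rceil$ rows match $G$.*

*(iii) The full sample matches $G$, and $\sum_ih_i^2=o_P(\kappa)$.*

When $G=D_0$, define the population leverage of a row by

$$\ell=n^{-1}x^T(D_0+\tau_*I)^{-1}x,$$

so that $nE\ell=\kappa$. Consider the Lindeberg condition

$$E[\ell\,1\{\ell>\epsilon\}]/E\ell\to0\quad\text{for every }\epsilon>0.\tag{L}$$

**Theorem 3 (One sample size)** *Assume Condition 1 and let $G=D_0$.*

*(a) For every $n$, we have $0\le\sigma^2\kappa-EL^*\le\sigma^2nE\min(\ell,\ell^2)$. Under Condition 2, (L) implies (T).*

*(b) Under Conditions 2 and 3, the statements $L^*\approx_P\sigma^2\kappa$, (L) and (T) are equivalent.*

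*(c) Under Conditions 2 and 3, $L^*\asymp_P\sigma^2\kappa$ if and only if $\liminf_nE\min(1,\ell)/E\ell>0$.*

## 3 Decay of eigenvalues

We now turn to the regimes of [1], whose assumptions on $p/n$ and on the signal strength imply the next condition.

- **Condition 4.** $p\asymp n$ and $\tau_*\asymp1$.

In the following two conditions, $\alpha>0$ is fixed, $\{q_j\}$ is a fixed positive sequence tending to $1$, and $a_p$ is determined by $\sum_{j\le p}\lambda_j=p$.

- **Condition 5.** $\lambda_j=a_pq_jj^{-\alpha}$ for $j\le p$.
- **Condition 5a.** $\lambda_j=a_pq_je^{-\alpha j}$ for $j\le p$.

**Lemma 1** *Assume Condition 4. Under Condition 5, Conditions 2 and 3 hold, and*

$$\kappa\approx\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big(\frac{a_p}{\tau_*}\Big)^{1/\alpha}\ \ (\alpha>1),\qquad \kappa\approx\frac{p\log\log p}{\tau_*\log p}\ \ (\alpha=1),\qquad \kappa\asymp p\ \ (\alpha<1).$$

*Under Condition 5a, $\kappa=\alpha^{-1}\log p+O(1)$ and $\Theta_G(y)=y\kappa+O(1)$ for each $y$.*

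The constant in [1, Theorem 4] carries an additional factor $1+1/q(1)$. That factor should be omitted, since one eigenvalue affects the risk only by $O(\sigma^2)$.

For $k\ge0$, let

$$\rho_b(k)=\inf_{\dim V\le k}nE\min\big(b,\operatorname{dist}(u,V)^2\big).$$

When $G=D_0$ has orthonormal eigenvectors $e_j$, let $\zeta_j=e_j^Tx/\sqrt{\lambda_j}$ be the standardized principal component scores.

**Theorem 4** *Assume Conditions 1 and 4.*

*(a) Let $G=D_0$ satisfy Condition 5. If $\alpha\ge1$, then $L^*\approx_P\sigma^2\kappa$ if and only if (L) holds, and in that case the full sample matches $D_0$. If $\alpha<1$, then $L^*\approx_P\sigma^2\kappa$ fails for every sequence of row distributions.*

*(b) Let $G$ satisfy Condition 5a. Then (T) holds if and only if, for every $\epsilon\in(0,1)$,*

$$\rho_1((1-\epsilon)\kappa)/\kappa\to\infty\quad\text{and}\quad\rho_1((1+\epsilon)\kappa)/\kappa\to0.\tag{3}$$

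*If $G=D_0$, the second requirement always holds.*

*(c) Let $G=D_0$, and suppose that the variables $\zeta_j^2$ are uniformly integrable over $j$ and $n$. Under Condition 5 with $\alpha\ge1$, or under Condition 5a, (T) and (2) hold. Under Condition 5 with $\alpha<1$, we have $L^*\asymp_P\sigma^2p$.*

Part (c) contains [1, Theorem 5] and allows any dependence among the scores. Its assumption holds if the scores have bounded moments of some order above two. It also holds if $X=ZA$, where $Z$ has i.i.d. entries from a fixed law with mean zero and variance one. To see this, split each entry into a bounded centered part and a centered part of small variance. Each score then splits into a part with bounded fourth moment and a part of small variance.

**Example** Assume Conditions 4 and 5a for $D_0$. Let $x=\xi g\sqrt{n/(2\kappa)}$, where $g\sim N_p(0,D_0)$ and $\xi$ is an independent Bernoulli variable with mean $2\kappa/n$. Since $\rho_1(0)\le2\kappa$, both (T) and (L) fail.

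Nevertheless $L^*\approx_P\sigma^2\kappa$. There are $J\approx_P2\kappa$ nonzero rows. The smallest singular value of a $J\times k$ standard Gaussian matrix is at least $\sqrt J-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ [6]. Take $k=\lfloor(1-\epsilon)\kappa\rfloor$. With probability tending to one, the compression of $D$ to the span of $e_1,\dots,e_k$ has all its eigenvalues above $0.08\lambda_k\to\infty$. So $N(D,\tau_*)\ge(1-o_P(1))k$. The upper bound follows from Theorem 3(a) and Lemma 2 below. Thus Condition 3 cannot be removed from Theorem 3(b).

### 3.1 The case of infinite variance

When $D_0$ does not exist, the correct target need not be the scatter matrix.

**Theorem 5** *Assume Conditions 1 and 4. Let $x=Rg$, where $g\sim N_p(0,\Sigma)$ and $\nu/R^2\sim\chi^2_\nu$ are independent and $0<\nu\le2$ is fixed.*

*(a) If the eigenvalues of $\Sigma$ satisfy Condition 5a, then $L^*\approx_P\dfrac{2\sigma^2}{\nu\alpha}\log p$.*

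*(b) If they satisfy Condition 5 with $\alpha>1$, and $\nu=2$, then (T) holds with $G=(1-1/\alpha)(\log p)\Sigma$, and*

$$L^*\approx_P\sigma^2\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big(\frac{(1-1/\alpha)a_p\log p}{\tau_*}\Big)^{1/\alpha}.$$

*(c) If they satisfy Condition 5 with $\alpha>1$, and $\nu<2$, then $L^*\asymp_P\sigma^2p^{2/(2+\nu(\alpha-1))}$.*

## 4 Proofs

Throughout this section,

$$f(t)=\frac t{1+t},\qquad u_i=\frac{x_i}{\sqrt{n\tau_*}},\qquad W=\sum_{i\le n}u_iu_i^T=D/\tau_*,\qquad \hat N=\operatorname{tr}f(W)=L^*/\sigma^2.$$

We use the following standard facts [3]. If $\varphi$ is nondecreasing, or convex, then so is $S\mapsto\operatorname{tr}\varphi(S)$. If $\varphi$ is convex and $\|v\|=1$, then $\varphi(v^TSv)\le v^T\varphi(S)v$. We also use that $S\succeq0$ has at most $2N(S,\tau)$ eigenvalues above $\tau$.

The probability density $\omega(y)=2(1+y)^{-3}$ on $(0,\infty)$ satisfies

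$$\int_0^ty\,\omega(y)\,dy=f(t)^2,\qquad\int_t^\infty\omega(y)\,dy=\frac1{(1+t)^2},\qquad\int_0^\infty\min(y,t)\,\omega(y)\,dy=f(t).\tag{4}$$

In particular $\int\omega\,\Theta_G=\kappa$. Moreover $\Theta_G(y)\le(1+y)\kappa$, because $\min(y,t)\le(1+y)f(t)$.

### 4.1 Auxiliary technical results

Condition 1 is assumed throughout. Lemmas 2, 4, 5 and 6 are finite sample statements, in which $\tau_*$ may be any positive number. The first two lemmas reduce matching to a statement about expectations.

**Lemma 2** *For all $m$ and $\tau$, $\operatorname{Var}N(D^{(m)},\tau)\le EN(D^{(m)},\tau)$.*

**Lemma 3** *Assume Condition 2, and let $m=\lceil\eta n\rceil$.*

*(a) The first $m$ rows match $G$ if and only if*

$$EN(D^{(m)},s\tau_*)=N(G,s\tau_*)+o(\kappa)\tag{5}$$

*for every fixed $s>0$. In that case $E\operatorname{tr}\min(y,D^{(m)}/\tau_*)=\Theta_G(y)+o(\kappa)$ for every $y>0$.*

*(b) If $G=D_0$ and (5) holds along one sequence $s=s_n\asymp1$, then it holds for every fixed $s$.*

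The next lemma is the main tool. It bounds $\Theta_b$ from below by subsampling, and from above by using the principal subspaces of the sample as candidates for $V$.

**Lemma 4** *(a) For $1\le m\le n$ and $y>0$, $E\operatorname{tr}\min(y,D^{(m)}/\tau_*)\le\Theta_{ym/n}(y)$.*

*(b) For $b>0$ and $0<\delta<1$,*

$$\int_0^\infty\omega(y)\Theta_b(y)\,dy\le(1-\delta)^{-2}E\hat N+b\,E\#\{i:h_i>\delta\}.$$

*(c) $\Theta_1(1)/12\le E\hat N\le\Theta_1(1)$.*

The expansion in the following lemma appears in [1]. The bound on its remainder does not require $\Delta$ to be small in operator norm.

**Lemma 5** *Let $M,S\succeq0$, $H=I+M$ and $\Delta=H^{-1/2}(S-M)H^{-1/2}$. Then*

$$\operatorname{tr}f(M)-\operatorname{tr}f(S)=-\operatorname{tr}[H^{-1}\Delta]+\operatorname{tr}[H^{-1}\Delta^2(I+\Delta)^{-1}],$$

*and the last term lies between $0$ and $\operatorname{tr}\Delta^2$.*

The last lemma compares the effect of subsampling with the size of the leverages.

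**Lemma 6** *(a) For $1\le m\le n$ and $\tau>0$,*

$$0\le EN(D,\tau)-EN(D^{(m)},\tau)\le\frac nm\,E\sum_ih_i(\tau)^2.$$

*(b) Put $A_m=EN(D^{(m)},\tau_*)$. For $n\ge2$ and $K>0$,*

$$\tfrac13E\sum_ih_i^2\le(K+1)\big(A_n-A_{\lceil n/2\rceil}+2\big)+2EN(D,K\tau_*/2).$$

### 4.2 Proofs of the main results

**Proof of Theorem 1** (a) We verify (5). Replace $(n,\tau_*)$ by $(m,s\tau_*)$. Then $\Theta_b(y)$ becomes $s^{-1}\Theta_{bsm/n}(sy)$, $\Theta_G(y)$ becomes $s^{-1}\Theta_G(sy)$, and $\kappa$ changes by a factor bounded away from zero and infinity. Since $\Theta_b$ is monotone in $b$, (T) is preserved. It is therefore enough to show that (T) implies $E\hat N\approx\kappa$.

By (4) and Lemma 4(a) with $m=n$,

$$E\hat N\le\int\omega(y)\Theta_y(y)\,dy.$$

We have $\Theta_y(y)\le\max(1,y)\Theta_1(1)$, and $\Theta_1(1)=O(\kappa)$ by (T). Since $(1+y)\omega(y)$ is integrable, dominated convergence applies to $(\Theta_y(y)-\Theta_G(y))/\kappa$. It gives $E\hat N\le\kappa+o(\kappa)$.

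In the same way, $\Theta_b(y)\le\max(1,y)\Theta_b(1)$ gives $\int\omega\,\Theta_b=\kappa+o(\kappa)$ for every fixed $b$. Since $\#\{i:h_i>\delta\}\le\hat N/\delta$, Lemma 4(b) with $b=\delta^2$ yields

$$\kappa+o(\kappa)\le\big[(1-\delta)^{-2}+\delta\big]E\hat N.$$

Let $n\to\infty$ and then $\delta\to0$.

(b) By Jensen's inequality, $EN(D^{(m)},\tau_m)\le N(D_0,\tau_m)\le\kappa$. Lemma 2 shows that $N(D^{(m)},\tau_m)$ is within $o_P(\kappa)$ of its mean. By (1), the hypothesis thus gives (5) for $s=n/m$. By Lemma 3, the first $m$ rows match $D_0$, for every $\eta$.

Given $b$ and $y$, choose $\eta<\min(1,b/y)$. For large $n$, Lemmas 4(a) and 3(a) give

$$\Theta_b(y)\ge\Theta_{ym/n}(y)\ge E\operatorname{tr}\min(y,D^{(m)}/\tau_*)=\Theta_G(y)+o(\kappa).\tag{6}$$

For the reverse inequality, let $V$ be spanned by the eigenvectors of $D_0$ with $\lambda_j>y\tau_*$, and drop the truncation. This gives $\Theta_b(y)\le\Theta_G(y)$. ∎

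**Proof of Theorem 2** Theorem 1(a) shows that (i) implies (ii).

Assume (ii). By Lemma 3(a), $A_n-A_{\lceil n/2\rceil}=o(\kappa)$. Lemma 6(b) and (5) then give, for every $K$,

$$\limsup_n\kappa^{-1}E\sum_ih_i^2\le6\limsup_nN(G,K\tau_*/2)/\kappa.$$

Letting $K\to\infty$ and using Condition 3 proves (iii).

Assume (iii). We have $\sum h_i^2\le\hat N$, and $\hat N/\kappa$ is bounded in $L^2$ by Lemmas 2 and 3. Hence $E\sum h_i^2=o(\kappa)$. Since $h_i(s\tau_*)\le\max(1,1/s)h_i$, Lemma 6(a) extends (5) from the full sample to every $m=\lceil\eta n\rceil$. All proportional subsamples therefore match $G$, and (6) holds.

Fix $b$. Lemma 4(b), with $\#\{i:h_i>\delta\}\le\delta^{-2}\sum h_i^2$ and $\delta$ arbitrarily small, gives

$$\int\omega\,(\Theta_b-\Theta_G)\le o(\kappa).$$

By (6), the negative part of $(\Theta_b-\Theta_G)/\kappa$ tends to zero pointwise, and it is at most $1+y$. Consequently $\int\omega\,|\Theta_b-\Theta_G|=o(\kappa)$.

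For $y\le y'\le(1+\epsilon)y$, we have

$$\Theta_b(y')-\Theta_G(y')\ge\Theta_b(y)-(1+\epsilon)\Theta_G(y).$$

Integrating over this interval gives $\Theta_b(y)\le(1+\epsilon)\Theta_G(y)+o(\kappa)$ for every $\epsilon>0$. Together with (6), this is (T). ∎

**Proof of Theorem 3** Put $M=D_0/\tau_*$, $H=I+M$, $w=H^{-1/2}u$ and $w_i=H^{-1/2}u_i$. Then $\ell=\|w\|^2$ and $nE[ww^T]=I-H^{-1}$.

(a) The first inequality is Jensen's. For the second, apply Lemma 5 to

$$S=\sum_iu_iu_i^T1\{\|w_i\|\le1\}\preceq W.$$

Here $E\Delta=-B$, where $B=nE[ww^T1\{\ell>1\}]$ satisfies $0\preceq B\preceq I-H^{-1}$. Independence of the rows gives $E\operatorname{tr}\Delta^2\le\operatorname{tr}B^2+nE[\ell^21\{\ell\le1\}]$. Therefore

$$\kappa-E\hat N\le\operatorname{tr}[(H^{-1}+B)B]+nE[\ell^21\{\ell\le1\}]\le\operatorname{tr}B+nE[\ell^21\{\ell\le1\}]=nE\min(\ell,\ell^2).$$

Under (L) this bound is $o(\kappa)$, because $\min(\ell,\ell^2)\le\epsilon\ell+\ell1\{\ell>\epsilon\}$. Now apply the same inequality to $m=\lceil\eta n\rceil$ rows with penalty $\tau_*$. The leverage becomes $(n/m)\ell$, so the bound grows by a factor of at most $n/m$. Hence (5) holds for $s=1$ and every $\eta$. Lemma 3 and Theorem 1(b) give (T).

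(b) By part (a) and Theorem 1(a), it remains to deduce (L) from $L^*\approx_P\sigma^2\kappa$. By Lemma 2 and $E\hat N\le\kappa$, this hypothesis gives $\gamma:=\kappa-E\hat N=o(\kappa)$.

Apply Lemma 5 with $S=W$, for which $E\Delta=0$. Let $P$ project on the eigenvectors of $D_0$ with $\lambda_j\le K\tau_*$, so that $H^{-1}\succeq P/(K+1)$. The function $\psi(t)=t_+^2/(1+t_+)$ is convex and nondecreasing on $\mathbb R$, and $0\le\psi(t)\le t^2/(1+t)$ for $t>-1$. Thus

$$(K+1)\gamma\ge E\operatorname{tr}[P\psi(\Delta)]\ge E\operatorname{tr}\psi(P\Delta P).$$

For the last step, evaluate the trace in an eigenbasis of $P\Delta P$ within the range of $P$.

Let $1\le m\le n$ and $r=m/n$. Then

$$E[P\Delta P\mid x_1,\dots,x_m]\succeq\sum_{i\le m}(Pw_i)(Pw_i)^T-rI.$$

The function $t\mapsto\psi(t-r)$ is convex and vanishes at zero. Its trace at $\sum_{i\le m}(Pw_i)(Pw_i)^T$ therefore equals its trace at the $m\times m$ Gram matrix of these vectors, which is at least the sum of its values at the diagonal entries. The conditional Jensen inequality gives

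$$(K+1)\gamma\ge mE\psi(\|Pw\|^2-r)\ge\tfrac12r^2\,nE(\|Pw\|^2-2r)_+ ,$$

where we used $\psi(t)\ge\frac r2(t-r)_+$. Also, $nE\|(I-P)w\|^2\le\operatorname{rank}(I-P)\le2N(D_0,K\tau_*)$. It follows that

$$nE(\ell-2r)_+\le2(K+1)r^{-2}\gamma+2N(D_0,K\tau_*).$$

For $0<\epsilon<1$, take $m=\lfloor\epsilon n/4\rfloor$. Then $\ell1\{\ell>\epsilon\}\le2(\ell-2r)_+$. Divide by $\kappa=nE\ell$, let $n\to\infty$, and then let $K\to\infty$. Condition 3 gives (L).

(c) By Lemma 2, Lemma 4(c) and $E\hat N\le\kappa$, the relation $L^*\asymp_P\sigma^2\kappa$ is equivalent to $\liminf\Theta_1(1)/\kappa>0$. In view of Condition 3, it suffices to prove that, for every $K$,

$$nE\min(1,\ell)\le\Theta_1(1)\le2N(D_0,K\tau_*)+(K+1)\,nE\min(1,\ell).$$

For the upper bound, take $V$ to be the range of $I-P$. Then $\operatorname{dist}(u,V)^2\le(K+1)\ell$.

For the lower bound, fix $V$, let $Q$ project on $H^{-1/2}V$, and put $\bar w=w/\max(1,\|w\|)$. Since $nE[\bar w\bar w^T]\preceq I$, we have $nE\|Q\bar w\|^2\le\dim V$. Since $H^{-1/2}$ is a contraction, $\|(I-Q)\bar w\|^2\le\min(1,\operatorname{dist}(u,V)^2)$. Add the two contributions and use $\|\bar w\|^2=\min(1,\ell)$. ∎

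**Proof of Lemma 1** Under Condition 5, we have $a_p\asymp p$ for $\alpha>1$, $a_p\approx p/\log p$ for $\alpha=1$, and $a_p\asymp p^\alpha$ for $\alpha<1$. Put $\theta=(a_p/\tau_*)^{1/\alpha}$, so that $\lambda_j/\tau_*=q_j(\theta/j)^\alpha$. Since $q_j\to1$, $\theta\to\infty$ and each term of $\kappa$ is at most one,

$$\kappa\approx\sum_{j\le p}\frac1{1+(j/\theta)^\alpha}=\theta\int_0^{p/\theta}\frac{dt}{1+t^\alpha}+O(1).$$

The ratio $p/\theta$ tends to infinity for $\alpha>1$, has order $\log p$ for $\alpha=1$, and has order one for $\alpha<1$. This gives the three formulas, and $\theta=O(\kappa)$.

At most $C\theta K^{-1/(2\alpha)}$ of the ratios $\lambda_j/\tau_*$ exceed $\sqrt K$. For $t\le\sqrt K$ we have $t/(t+K)\le K^{-1}(1+\sqrt K)f(t)$. These two facts give Condition 3.

Under Condition 5a, $\lambda_j/\tau_*\asymp e^{-\alpha(j-j_0)}$ with $j_0=\alpha^{-1}\log p$. The differences $f(\lambda_j/\tau_*)-1\{j\le j_0\}$ and $\min(y,\lambda_j/\tau_*)-y1\{j\le j_0\}$ are $O(e^{-\alpha|j-j_0|})$. Summing over $j$ completes the proof. ∎

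**Proof of Theorem 4** (a) The first assertion follows from Lemma 1, Theorem 3(b) and Theorem 1(a). For the second, (L) gives $E\ell\le\epsilon+o(E\ell)$ for every $\epsilon$, so it forces $\kappa=o(n)$. This is false when $\alpha<1$.

(b) By Lemma 1, (T) says that $\Theta_b(y)\approx y\kappa$ for all $b,y$. For every $k$,

$$\min\{yk,\rho_b(k)\}\le\Theta_b(y)\le yk+\rho_b(k),\tag{7}$$

and $\min(1,b)\rho_1\le\rho_b\le\max(1,b)\rho_1$. Using $k=(1-\epsilon)\kappa$ on the left of (7) and $k=(1+\epsilon)\kappa$ on the right shows that (3) implies (T).

Conversely, assume (T). The upper bound in (7) gives $\liminf\rho_1((1-\epsilon)\kappa)/\kappa\ge y\epsilon$ for every $y$. A subspace whose objective is within $1$ of $\Theta_1(y)$ has dimension at most $\kappa+o(\kappa)$ and residual term at most $y\kappa+o(\kappa)$. So $\limsup\rho_1((1+\epsilon)\kappa)/\kappa\le y$ for every $y$. This proves (3).

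If $G=D_0$, then $\rho_1((1+\epsilon)\kappa)\le\sum_{j>(1+\epsilon)\kappa}\lambda_j/\tau_*\to0$.

(c) The variable $\ell/E\ell=\kappa^{-1}\sum_jf(\lambda_j/\tau_*)\zeta_j^2$ is a convex combination of the $\zeta_j^2$, so it is uniformly integrable in $n$. In the first two cases $E\ell=\kappa/n\to0$. Hence (L) holds, and Theorems 3(a) and 1(a) apply. If $\alpha<1$, then $E\ell\asymp1$, and uniform integrability keeps $E\min(1,\ell)$ away from zero. Theorem 3(c) applies. ∎

**Proof of Theorem 5** Let $\varphi_b(t)=E\min(b,tR^2)=t\int_0^{b/t}P(R^2>s)\,ds$. This function is concave and nondecreasing, and it vanishes at zero. As $s\to\infty$, $P(R^2>s)\asymp s^{-\nu/2}$, and for $\nu=2$ this probability equals $1-e^{-1/s}$. Hence, as $t\to0$,

$$\varphi_b(t)\approx t\log(1/t)\quad(\nu=2),\qquad\varphi_b(t)\asymp t^{\nu/2}\quad(\nu<2).\tag{8}$$

For an integer $k<p$, put $t_k=\sum_{j>k}\lambda_j(\Sigma)/(n\tau_*)$. We claim that, for every $C>3$,

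$$(1-3/C)\,C^{-1}n\varphi_b(Ct_k)\le\rho_b(k)\le n\varphi_b(t_k).\tag{9}$$

The upper bound follows from Jensen's inequality, with $V$ the leading principal subspace of $\Sigma$. For the lower bound, let $\dim V\le k$ and write $\operatorname{dist}(g,V)^2/(n\tau_*)=t\xi$ with $E\xi=1$. Ky Fan's principle gives $t\ge t_k$, and $E\xi^2\le3$ because $g$ is Gaussian. By monotonicity and concavity, $\varphi_b(t\xi)\ge C^{-1}\min(\xi,C)\varphi_b(Ct_k)$. Finally, $E\min(\xi,C)\ge1-E\xi^2/C$. This proves (9).

(a) Take a target $G$ satisfying Condition 5a with exponent $\nu\alpha/2$, so that $\kappa\approx2(\nu\alpha)^{-1}\log p$. For fixed $c>0$ and $k=\lfloor c\kappa\rfloor$, we have $t_k\asymp e^{-\alpha k}$. By (8) and (9), $\rho_1(k)=p^{1-c+o(1)}$. So (3) holds, and Theorems 4(b) and 1(a) give the result.

(b) Put $c_p=(1-1/\alpha)\log p$ and $\theta=(c_pa_p/\tau_*)^{1/\alpha}=o(p)$. The calculation in Lemma 1 gives $\kappa\approx\theta(\pi/\alpha)/\sin(\pi/\alpha)$.

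Fix $J>1$. Uniformly for $\theta/J\le k\le J\theta$, we have $\log(1/t_k)\approx c_p$. By (8) and (9), with $C$ arbitrarily large,

$$\rho_b(k)\approx nc_pt_k\approx\theta^\alpha k^{1-\alpha}/(\alpha-1)$$

uniformly in this range. Now

$$\Theta_b(y)=\min_k\{yk+\rho_b(k)\},\qquad\Theta_G(y)=\min_k\{yk+nc_pt_k\},$$

with $t_p=0$, and both minima are $O(\theta)$. Outside the range, monotonicity of $\rho_b(k)$ and $t_k$ shows that both objectives are at least $(1-o(1))\theta\min\{yJ,J^{\alpha-1}/(\alpha-1)\}$. For large $J$, both minima are therefore attained inside the range. This gives (T), and Theorem 1(a) applies.

(c) Take $k=\lceil p^{2/(2+\nu(\alpha-1))}\rceil=o(p)$. Then $t_k\asymp k^{1-\alpha}$, and (8) and (9) give $\rho_1(k)\asymp nk^{-\nu(\alpha-1)/2}\asymp k$. Inequality (7), which holds for any design, gives $\Theta_1(1)\asymp k$. Apply Lemmas 4(c) and 2. ∎

### 4.3 Proofs of auxiliary results

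We first record some consequences of the Sherman–Morrison formula. Let $S=S'+zz^T$ with $S'\succeq0$, and put $h=z^T(I+S)^{-1}z$ and $q=z^T(I+S)^{-2}z$. Then $0\le q\le h<1$, and

$$(I+S)^{-1}z=(1-h)(I+S')^{-1}z,\qquad\operatorname{tr}f(S)-\operatorname{tr}f(S')=\frac q{1-h}\le h.\tag{10}$$

The inequality holds because $q=(1-h)^2z^T(I+S')^{-2}z\le(1-h)^2z^T(I+S')^{-1}z=(1-h)h$.

**Proof of Lemma 2** Let $Z=N(D^{(m)},\tau)$, and let $Z_i$ be the same quantity with $x_i$ replaced by zero. By (10), $Z-Z_i$ lies between zero and the $i$th leverage. The leverages are less than one and add up to $Z$. The Efron–Stein inequality [2, Chapter 3] gives $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2\le EZ$. ∎

**Proof of Lemma 3** (a) We have $\sigma^2N(S,\tau)=\text{Variance}+(\tau_m/\tau)\text{Bias}^2$. Matching thus implies that $Z=N(D^{(m)},s\tau_*)$ equals $N(G,s\tau_*)+o_P(\kappa)$. If $EZ/\kappa\to\infty$ along a subsequence, Lemma 2 would give $Z/EZ\to1$ in probability along it, a contradiction. So $EZ=O(\kappa)$ and $Z-EZ=o_P(\kappa)$, which proves (5).

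Conversely, assume (5). For $S\succeq0$ with eigenvalues $\tau_*t_j$, let $\mu_S$ be the measure on the compact space $[0,\infty]$ that places mass $f(t_j)/\kappa$ at each $t_j$. Then

$$N(S,s\tau_*)/\kappa=\int\phi_s\,d\mu_S,\qquad\phi_s(t)=\frac{1+t}{s+t}.$$

By (5) and Lemma 2,

$$E\Big|\int\phi\,d(\mu_{D^{(m)}}-\mu_G)\Big|\to0\tag{11}$$

for each $\phi=\phi_s$. The expected total masses are bounded, since $\phi_1=1$.

The closed linear span of the $\phi_s$ is that of the constants and the functions $1/(s+t)$. By partial fractions it is an algebra, so it equals $C[0,\infty]$ by the Stone–Weierstrass theorem. Hence (11) holds for every continuous $\phi$. By a finite covering, it also holds with a supremum over any compact subset of $C[0,\infty]$ inside the expectation.

The compact families $t(1+t)/(s+t)^2$ and $s^2(1+t)/(s+t)^2$, with $1/K\le s\le K$, give the variance and the squared bias. The function $(1+t)\min(y,t)/t$, extended by continuity, gives the last assertion.

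(b) Let $f_\tau(t)=t/(t+\tau)$ and $\gamma(\tau)=N(D_0,\tau)-EN(D^{(m)},\tau)$, which is nonnegative by Jensen's inequality. For $c>0$,

$$f_{c\tau}''(t)/f_\tau''(t)=c\Big(\frac{t+\tau}{t+c\tau}\Big)^3\le C:=\max(c,c^{-2}).$$

So $Cf_\tau-f_{c\tau}$ is concave. Jensen's inequality for its trace gives $\gamma(c\tau)\le C\gamma(\tau)$. Take $\tau=s_n\tau_*$ and $c=s/s_n$. ∎

**Proof of Lemma 4** (a) Put $b=ym/n$ and $S=D^{(m)}/\tau_*=(n/m)\sum_{i\le m}u_iu_i^T$. Given $V$, enlarge it to $V'$ by adjoining those $u_i$, $i\le m$, for which $\operatorname{dist}(u_i,V)^2>b$. Bound $\min(y,S)$ by $yI$ on $V'$ and by $S$ on the orthogonal complement. This gives

$$\operatorname{tr}\min(y,S)\le y\dim V'+\frac nm\sum_{i\le m}\operatorname{dist}(u_i,V')^2\le y\dim V+\frac nm\sum_{i\le m}\min\big(b,\operatorname{dist}(u_i,V)^2\big).$$

Take expectations and then the infimum over $V$.

(b) Let $W'=W-u_nu_n^T$, and let $V_y$ be spanned by the eigenvectors of $W'$ with eigenvalues above $y$. Since $V_y$ is independent of $u_n$,

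$$\Theta_b(y)\le E\Big[y\dim V_y+n\min\big(b,\operatorname{dist}(u_n,V_y)^2\big)\Big].$$

We integrate against $\omega$. By (4),

$$\int\omega(y)\,y\dim V_y\,dy=\operatorname{tr}f(W')^2\le\operatorname{tr}f(W)^2.$$

By (4) and (10),

$$\begin{aligned}\int\omega(y)\min\big(b,\operatorname{dist}(u_n,V_y)^2\big)\,dy&\le\min\big(b,\,u_n^T(I+W')^{-2}u_n\big)\\&\le(1-\delta)^{-2}u_n^T(I+W)^{-2}u_n+b\,1\{h_n>\delta\}.\end{aligned}$$

Exchangeability gives $nE[u_n^T(I+W)^{-2}u_n]=E\operatorname{tr}[W(I+W)^{-2}]$ and $nP(h_n>\delta)=E\#\{i:h_i>\delta\}$. The claim follows from $f(t)^2+t/(1+t)^2=f(t)$.

(c) The upper bound follows from part (a) with $m=n$ and $y=1$, since $f(t)\le\min(1,t)$. For the lower bound, $\Theta_1(y)\ge\min(1,y)\Theta_1(1)$, so $\int\omega\,\Theta_1\ge\Theta_1(1)/2$. Part (b) with $b=1$ and $\delta=1/2$ bounds this integral by $6E\hat N$. ∎

**Proof of Lemma 5** The left side equals

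$$\operatorname{tr}(I+S)^{-1}-\operatorname{tr}H^{-1}=\operatorname{tr}\big[H^{-1}\{(I+\Delta)^{-1}-I\}\big],$$

and $(I+\Delta)^{-1}-I=-\Delta+\Delta^2(I+\Delta)^{-1}$. This proves the identity. Furthermore,

$$I+\Delta=H^{-1/2}(I+S)H^{-1/2}\succeq H^{-1}\succ0.$$

Thus $\Delta^2(I+\Delta)^{-1}\succeq0$, and its trace against $H^{-1}$ lies between zero and its trace against $I+\Delta$, which is $\operatorname{tr}\Delta^2$. ∎

**Proof of Lemma 6** (a) The matrix $D^{(m)}$ has the same law as the average of $x_ix_i^T$ over a uniformly chosen set of $m$ indices. Condition on $X$, and apply Lemma 5 with $M=D/\tau$ and with $S$ equal to this average divided by $\tau$.

Then $\Delta$ is a centered sum of $m$ draws without replacement from $n$ matrices whose Frobenius norms are $(n/m)h_i(\tau)$. Its variance is at most the variance under sampling with replacement. Hence $E[\Delta\mid X]=0$ and $E[\operatorname{tr}\Delta^2\mid X]\le(n/m)\sum_ih_i(\tau)^2$. The claim follows.

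(b) Fix $m$ with $\lceil n/2\rceil<m\le n$. Use (10) with $S=D^{(m)}/\tau_*$ and $z=x_m/\sqrt{m\tau_*}$. Then $D^{(m-1)}/\tau_*=\frac m{m-1}S'$. Since $f$ is concave and $tf'(t)=f(t)-f(t)^2$,

$$N(D^{(m-1)},\tau_*)\le\operatorname{tr}f(S')+\frac{\operatorname{tr}(f-f^2)(S')}{m-1}\le\operatorname{tr}f(S')+\frac{\operatorname{tr}(f-f^2)(S)+1}{m-1}.$$

The second step uses $\operatorname{tr}f(S')\le\operatorname{tr}f(S)$ and, by interlacing, $\operatorname{tr}f(S')^2\ge\operatorname{tr}f(S)^2-1$. By exchangeability, $E\operatorname{tr}(f-f^2)(S)=mEq$. Therefore

$$A_m-A_{m-1}\ge E\frac q{1-h}-\frac{mEq+1}{m-1}\ge E[qh]-\frac2{m-1}.\tag{12}$$

Let $\Pi$ be the spectral projection of $S$ for the interval $(K,\infty)$. Then

$$h\le(K+1)q+z^T\Pi(I+S)^{-1}z.$$

By exchangeability, the last term has mean at most $E[\operatorname{rank}\Pi]/m$. Since $S\preceq2D/\tau_*$, we have $\operatorname{rank}\Pi\le2N(D,K\tau_*/2)$. Multiplying by $h\le1$ and using (12), we obtain

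$$Eh^2\le(K+1)\Big(A_m-A_{m-1}+\frac2{m-1}\Big)+\frac2mEN(D,K\tau_*/2).$$

Finally, $h=x_m^T(m\tau_*I+\sum_{i\le m}x_ix_i^T)^{-1}x_m\ge h_m$, so $Eh^2\ge n^{-1}E\sum_ih_i^2$. Sum over the $\lfloor n/2\rfloor\ge n/3$ values of $m$, and note that $\sum1/(m-1)\le1$ over this range. ∎
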